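\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\rd}{{\rm d}}
\newcommand{\bR}{\mathbb R}
\newcommand{\bL}{\mathbb L}
\newcommand{\bH}{\mathbb H}
\newcommand{\bF}{\mathbb F}
\newcommand{\bB}{\mathbb B}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\mb}{\mathfrak b}
\newcommand{\mpp}{\mathfrak p}
\newcommand{\Nik}{\mathbb N_{\vec r,d}(\vec\beta,\vec L)}
\newcommand{\Hiso}{\cH^d_{\rm isotr}}
\newcommand{\step}[1]{\smallskip\noindent$\mathbf{#1^0.}$\ }

\title{Estimation in the convolution structure density model:\\ a short proof of adaptation over the scale of anisotropic classes}
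\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lepski and Willer showed that a pointwise bandwidth selection rule attains, exactly or up to logarithms, the minimax $\bL_p$-risk over anisotropic Nikol'skii classes in the convolution structure density model. We give a short, self-contained proof for the same estimator, covering bounded and unbounded functions at once. The decreasing rearrangement of the oracle error is bounded by a broken power function, and the rates in all zones come from integrating it. The proof also removes the logarithmic factor attributed to anisotropy in the tail zone, which answers a question of Lepski and Willer.
\end{abstract}

\section{Introduction}

This paper is about the adaptive upper bounds of \citet{LW2}, which rest on the oracle inequalities of \citet{LW1}. We call these papers Part II and Part I and follow their arXiv versions. They were published together as \citet{LW19}.

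The data are i.i.d.\ vectors $Z_1,\dots,Z_n\in\bR^d$ with density
\begin{equation}\label{eq:model}
\mpp=(1-\alpha)f+\alpha[f\star g].
\end{equation}
The number $\alpha\in[0,1]$ and the real function $g\in\bL_1(\bR^d)$ are known, and $f$ is unknown. Let $\bB_{s,d}(R)$ be the ball of radius $R$ in $\bL_s(\bR^d)$, and let $\bF_g(R)$ consist of those $f\in\bB_{1,d}(R)$ for which $\mpp$ is a probability density. The subset on which $\|\mpp\|_\infty\le Q$ is denoted by $\bF_{g,\infty}(R,Q)$. The risk of an estimator $\widehat f$ is
\[
\cR^{(p)}_n[\widehat f,f]=\big(\bE_f\|\widehat f-f\|_p^p\big)^{1/p},\qquad 1<p<\infty .
\]

\subsection{Adaptive estimation}

One looks for a single estimator whose maximal risk has the minimax order, or nearly so, on each of the classes
\[
\Nik\cap\bF_g(R)\cap\bB_{\infty,d}(Q)\qquad\text{and, if }\alpha=1,\qquad \Nik\cap\bF_{g,\infty}(R,Q).
\]
Here $\Nik$ is the Nikol'skii class of Definition \ref{def:nik}. Theorems 3 and 4 of Part II provide such an estimator, and we reprove both. Beyond elementary real and Fourier analysis, we use only Bernstein's inequality and the one-dimensional Hardy--Littlewood maximal theorem. The printed statements need two small corrections, explained in remark $\mathbf{2^0}$ after Theorem \ref{th:bounded}.

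\subsection{Historical notes}

\paragraph{\textsf{Direct case,} $\alpha=0$.}
For densities on the line, the dense and sparse zones appear in \citet{DJKP}, and the effect of an unbounded support is studied in \citet{JL} and \citet{RRT}. \citet{GL14} treat all zones over anisotropic classes. They integrate a pointwise oracle inequality, let the bandwidth depend on the size of the error, and control the bias by a maximal operator; see also \citet{KLP}. We keep these three ideas.

\paragraph{\textsf{Intermediate and deconvolution cases,} $\alpha>0$.}
Partial contamination was introduced by \citet{Hesse}. Adaptive anisotropic deconvolution with $r_1=\dots=r_d=p$ is due to \citet{CL} and \citet{Reb}. For general $\vec r$, the only earlier proof known to us is that of Parts I and II. It passes through three successive oracle bounds, the embedding theorems of \citet[Section 6.9]{Nik} and \citet[Lemma 5]{Lep15}, and a long case analysis of two families of bandwidths.

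\paragraph{\textsf{Rearrangements.}}
Bounding a decreasing rearrangement by balancing the coordinate directions is a known method in anisotropic embedding theory. It is associated with Kolyada; see for instance \citet{PL}. We apply it to the oracle error of an estimator.

\subsection{Assumption on the function $g$}

Write $\check g(t)=\int g(x)e^{-i\langle x,t\rangle}\rd x$. The following is Assumption 5 of Part II.

\begin{assumption}\label{ass:g}
For some $\Upsilon>0$ and all $t\in\bR^d$,
\[
|1-\alpha+\alpha\check g(t)|\ge\Upsilon\prod_{j=1}^d(1+t_j^2)^{-\mu_j/2},
\]
where $\vec\mu=0$ if $\alpha<1$ and $\vec\mu\in(0,\infty)^d$ if $\alpha=1$.
\end{assumption}

\subsection{Rates and lower bound for the minimax $\bL_p$-risk}\label{sec:rates}

Put
\[
\frac1{\beta(\alpha)}=\sum_{j=1}^d\frac{1+2\mu_j}{\beta_j},\qquad
\frac1{\omega(\alpha)}=\sum_{j=1}^d\frac{1+2\mu_j}{\beta_jr_j},\qquad
L(\alpha)=\prod_{j=1}^dL_j^{(1+2\mu_j)/\beta_j},
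\]
and let $\beta(0),\omega(0),L(0)$ be the same quantities with $\vec\mu=0$. Set $\delta_n=L(\alpha)n^{-1}\ln n$, $p^*=p\vee\max_jr_j$ and
\[
\tau(s)=1-\frac1{\omega(0)}+\frac1{s\beta(0)},\qquad
p_1=\frac{2+1/\beta(\alpha)}{1+1/\omega(\alpha)},\qquad
p_2=\omega(\alpha)\big(2+1/\beta(\alpha)\big).
\]
The function $\tau$ decreases, and $1<p_1<p_2\le\infty$. For $q\in[p^*,\infty]$ define
\begin{equation}\label{eq:rho}
\rho_q=\frac1{2+1/\beta(\alpha)}\times
\begin{cases}
(1-1/p)/(1-1/p_1), & p<p_1\quad\text{(tail zone)};\\
1, & p_1\le p\le p_2\quad\text{(dense zone)};\\
\tau(p)/\tau(p_2), & p>p_2,\ \tau(q)>0\quad\text{(sparse zone 1)};\\
(1/p-1/q)/(1/p_2-1/q), & p>p_2,\ \tau(q)\le0\quad\text{(sparse zone 2)}.
\end{cases}
\end{equation}
Let $\Lambda_q=L(0)^{(1/p_2-1/p)/\tau(p_2)}$ in sparse zone 1, and $\Lambda_q=1$ elsewhere.

Part II uses the notation $\varkappa_\alpha(s)=p_2-s$ and $z(\alpha)=p_2\beta(0)\tau(p_2)$. In these terms the four values of $\rho_q$ are
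\[
\frac{1-1/p}{1-1/\omega(\alpha)+1/\beta(\alpha)},\qquad \frac{\beta(\alpha)}{2\beta(\alpha)+1},\qquad
\frac{\tau(p)\omega(\alpha)\beta(0)}{z(\alpha)},\qquad \frac{\omega(\alpha)(1-q/p)}{\varkappa_\alpha(q)},
\]
the last being $\omega(\alpha)/p$ when $q=\infty$. So the exponents $\rho(\alpha)$ and $\varrho(\alpha)$ in Theorems 3 and 4 of Part II are $\rho_\infty$ and $\rho_{p^*}$.

Under further conditions on $g$, \citet{LW17} prove minimax lower bounds with these exponents; see Theorems 1 and 2 of Part II. For bounded functions in sparse zone 1 their bound is $c\Lambda_\infty\delta_n^{\rho_\infty}$, with $c$ independent of $\vec L$. The lower bounds play no role in our proofs.

\section{Adaptive estimation over the scale of anisotropic Nikol'skii classes}

\subsection{Pointwise selection rule}

The estimator is that of Part I. It is built from a kernel $K:\bR^d\to\bR$ with the following property.

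\begin{assumption}\label{ass:K1}
The function $\check K(t)\prod_j(1+t_j^2)^{\mu_j/2}$ belongs to $\bL_2(\bR^d)$ and has $\bL_1$-norm at most $\mathbf k_1<\infty$.
\end{assumption}

Let $\cH=\{e^k:k\in\mathbb Z\}$, and let $\bH$ be either $\cH^d$ or its diagonal $\Hiso$. Products, maxima and inequalities of vectors are taken coordinatewise. For $h\in\cH^d$ put $V_h=\prod_jh_j$, $K_h=V_h^{-1}K(\cdot/h)$ and
\[
A_h=\frac{M_\infty}{V_h\prod_j(h_j\wedge1)^{\mu_j}},\qquad
\lambda_h=4\ln M_\infty+6\ln n+(8p+26)\sum_{j=1}^d(1+\mu_j)|\ln h_j|,
\]
where $M_\infty=1\vee[(2\pi)^{-d}\Upsilon^{-1}\mathbf k_1]$. Define $M_h$ by $\check M_h(t)=\check K(th)/(1-\alpha+\alpha\check g(-t))$, so that
\begin{equation}\label{eq:M}
K_h(y)=(1-\alpha)M_h(y)+\alpha\int g(z-y)M_h(z)\rd z .
\end{equation}
For $h\in\bH$ consider the following functions of $x\in\bR^d$:
\begin{gather*}
\widehat f_h=\frac1n\sum_{i=1}^nM_h(Z_i-x),\qquad
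\widehat\sigma_h^2=\frac1n\sum_{i=1}^nM^2_h(Z_i-x),\qquad
\widehat U_h=\widehat\sigma_h\sqrt{\frac{2\lambda_h}n}+\frac{4\lambda_hA_h}{3n},\\
\widehat\cR_h=\sup_{\eta\in\bH}\Big[|\widehat f_{h\vee\eta}-\widehat f_\eta|-4\widehat U_{h\vee\eta}-4\widehat U_\eta\Big]_+,\qquad
\widehat U^*_h=\sup_{\eta\in\bH,\ \eta\ge h}\widehat U_\eta .
\end{gather*}
The rule minimizes $\widehat\cR_h+8\widehat U_h^*$ over $\bH$. Since the infimum need not be attained, we allow any measurable $\widehat h=\widehat h(x)\in\bH$ with
\begin{equation}\label{eq:rule}
\widehat\cR_{\widehat h}+8\widehat U^*_{\widehat h}\le\inf_{h\in\bH}\big[\widehat\cR_h+8\widehat U^*_h\big]+n^{-1}e^{-|x|}.
\end{equation}
This includes exact minimizers whenever they exist. The estimator is $\widehat f_\bH(x)=\widehat f_{\widehat h(x)}(x)$.

\subsection{Anisotropic Nikol'skii classes}

Let $\mathbf e_1,\dots,\mathbf e_d$ be the coordinate vectors and $\Delta_{u,j}\psi=\psi(\cdot+u\mathbf e_j)-\psi$.

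\begin{definition}\label{def:nik}
Let $\vec\beta,\vec L\in(0,\infty)^d$ and $\vec r\in[1,\infty]^d$, and fix integers $k_j>\beta_j$. The class $\Nik$ consists of the functions $\psi$ with
\[
\|\psi\|_{r_j}\le L_j,\qquad \|\Delta^{k_j}_{u,j}\psi\|_{r_j}\le L_j|u|^{\beta_j},\qquad u\in\bR,\quad j=1,\dots,d.
\]
It is isotropic if $(\beta_j,r_j,L_j)$ does not depend on $j$.
\end{definition}

\subsection{Construction of the kernel $K$}

\begin{assumption}\label{ass:K2}
For an integer $\ell\ge1$ and a continuous, compactly supported $\cK:\bR\to\bR$ with $\int\cK=1$,
\[
K(x)=\prod_{j=1}^d\cK_\ell(x_j),\qquad \cK_\ell(y)=\sum_{i=1}^\ell\binom\ell i\frac{(-1)^{i+1}}i\,\cK\Big(\frac yi\Big).
\]
\end{assumption}

We consider $\vec\beta\in(0,\ell]^d$. \emph{At the endpoint $\beta_j=\ell$, Definition \ref{def:nik} is to be read with $k_j=\ell$.} This is the condition used in the proof of Proposition 3 of Part II.

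\subsection{Main results}

Let $\mb_n=(\ln n)^{1/p}$ if $p\in\{p_1,p_2\}$, and $\mb_n=1$ otherwise. Each theorem holds in both of the following settings:
\begin{itemize}
\item[1)] $\bH=\cH^d$ and $\vec r\in(1,\infty]^d$;
\item[2)] $\bH=\Hiso$, the class is isotropic, and $r_1=\dots=r_d\in[1,\infty]$.
\end{itemize}

\subsubsection{\textsf{Bounded case}}

\begin{theorem}\label{th:bounded}
Let $\alpha\in[0,1]$ and let Assumptions \ref{ass:g}--\ref{ass:K2} hold. Let $p\in(1,\infty)$, $R,Q,L_0>0$ and $\vec\beta\in(0,\ell]^d$. There is $C<\infty$ such that, for every $\vec L\in[L_0,\infty)^d$,
\[
\limsup_{n\to\infty}\ \sup_{f\in\Nik\cap\bF_g(R)\cap\bB_{\infty,d}(Q)}\big(\mb_n\Lambda_\infty\delta_n^{\rho_\infty}\big)^{-1}\cR_n^{(p)}[\widehat f_\bH,f]\le C .
\]
\end{theorem}

We compare this with Theorem 3 of Part II.

\step{1} In setting 1) with $p<p_1$, the bound stated there has an additional factor $(\ln n)^{d-1}$, which the accompanying discussion sharpens to $(\ln n)^{(d-1)/p}$. Part II asks whether anisotropy forces such a factor. Theorem \ref{th:bounded} shows that it does not, even for the same estimator.

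\step{2} Two details of the printed statement are corrected. First, it omits $\Lambda_\infty$. This factor does not depend on $n$ and equals $1$ outside sparse zone 1. Inside that zone, the lower bound quoted in Section \ref{sec:rates} shows that it is needed if $C$ is to be uniform over unbounded $\vec L$; compare Remark 1 of \citet{GL14}. Second, the convention at $\beta_j=\ell$ is left implicit there. Section \ref{sec:endpoint} shows that the assertion is false without it.

\subsubsection{\textsf{Unbounded case, $\alpha=1$}}

\begin{theorem}\label{th:unbounded}
Let $\alpha=1$ and let Assumptions \ref{ass:g}--\ref{ass:K2} hold. Let $p\in(1,\infty)$ with $p>1/\min_j\mu_j$, and let $R,Q>0$, $0<L_0\le L_\infty<\infty$ and $\vec\beta\in(0,\ell]^d$. Exclude the case in which $p\ge p_2$, $\tau(p)\le0$ and $p^*=p$ hold together. There is $C<\infty$ such that, for every $\vec L\in[L_0,L_\infty]^d$,
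\[
\limsup_{n\to\infty}\ \sup_{f\in\Nik\cap\bF_{g,\infty}(R,Q)}\big(\mb_n\delta_n^{\rho_{p^*}}\big)^{-1}\cR_n^{(p)}[\widehat f_\bH,f]\le C .
\]
\end{theorem}

The excluded parameters are the same as in Theorem 4 of Part II. The factor for anisotropy is again absent, and isotropic classes with norm index $1$ are now covered.

\subsubsection{\textsf{Open problems}}

We do not address the other questions of Part II. These include anisotropic classes with some $r_j=1$, the removal of the logarithm from $\delta_n$ when $p<p_2$, and unbounded functions when $\alpha<1$.

\section{Proof of Theorems \ref{th:bounded} and \ref{th:unbounded}}

Let $f\in\Nik\cap\bF_g(R)$ with $\min_jL_j\ge L_0$. Suppose that for some $q\in(p,\infty]$ and $D<\infty$
\begin{gather}
q\ge\max_jr_j,\qquad \min_j\mu_j\ge1/q;\label{eq:C1}\\
\|\mpp\|_\infty\le D,\qquad\text{and}\qquad\|f\|_q\le D\ \text{ if }\tau(q)\le0.\label{eq:C2}
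\end{gather}
We shall prove that, for $n$ large,
\begin{equation}\label{eq:goal}
\cR_n^{(p)}[\widehat f_\bH,f]\lesssim\mb_n\Lambda_q\delta_n^{\rho_q}.
\end{equation}
Each theorem then follows from a choice of $q$.

The constants in $\lesssim$ and $\asymp$, and those denoted by $C$, do not depend on $n$, $\vec L$, $f$, or on running variables such as $x,h,m,v$. The threshold for ``$n$ large'' may depend on $\vec L$ but not on $f$. Inequalities between functions hold almost everywhere.

\subsection{Main objects and proof outline}

Let $S_h\psi(x)=\int K_h(y-x)\psi(y)\rd y$ and $S_0\psi=\psi$. Put $\sigma_h^2=\bE_f\widehat\sigma_h^2$, and define $U_h,U_h^*$ like $\widehat U_h,\widehat U_h^*$ with $\sigma_h$ in place of $\widehat\sigma_h$. The bias and the oracle error are the nonrandom functions
\[
B_h\psi=\sup_{\eta\in\bH\cup\{0\}}|S_{h\vee\eta}\psi-S_\eta\psi|,\qquad
\Phi=\inf_{h\in\bH}\big[B_hf+U_h^*\big].
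\]
Taking $\eta=0$ shows that $|S_h\psi-\psi|\le B_h\psi$. The size of the noise is measured by
\[
F_h^2=\lambda_hV_hA_h^2/n,\qquad G_h=\lambda_hA_h/n,\qquad N_h(m)=F_h(1\vee m)^{-1/2}+G_h,\quad m>0 .
\]

Proposition \ref{prop:oracle} below reduces the risk to $\|\Phi\|_p$. Let $\Phi^\#(m)=\inf\{v\ge0:|\{\Phi>v\}|\le m\}$ be the decreasing rearrangement of $\Phi$, where $|\cdot|$ is Lebesgue measure. Then $\|\Phi\|_p^p=\int_0^\infty\Phi^\#(m)^p\rd m$. By Markov's inequality, for any $s_i\in[1,\infty]$,
\begin{equation}\label{eq:markov}
\Phi\le\sum_{i=1}^k\psi_i\quad\Longrightarrow\quad\Phi^\#(m)\le\sum_{i=1}^k(k/m)^{1/s_i}\|\psi_i\|_{s_i}.
\end{equation}
Since $\Phi$ is an infimum, we may use a different bandwidth for each $m$. On an interval $[m_-,m_+]$ we balance bias and noise. For $m<m_-$ we keep the bandwidth chosen at $m_-$, and for $m>m_+$ we dilate the one chosen at $m_+$.

\subsection{Special set of bandwidths}

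For $v,m>0$ define $h(v,m)$ by
\[
h_j(v,m)=\max\big\{t\in\cH:\ L_jt^{\beta_j}\le vm^{1/r_j}\big\}.
\]
This vector belongs to $\bH$ in both settings. It is designed to make the bias of order $v$ outside a set of measure $m$. Multiplying the coordinates of $h=h(v,m)$ gives
\begin{equation}\label{eq:volumes}
\prod_{j=1}^dh_j^{1+2\mu_j}\asymp\frac{v^{1/\beta(\alpha)}m^{1/\omega(\alpha)}}{L(\alpha)},\qquad
\frac{V_h}m\asymp\frac{(vm^{1/q})^{1/\beta(0)}}{L(0)m^{\tau(q)}} .
\end{equation}
Finally, put
\[
w(m)=\big(L(0)m^{\tau(q)}\big)^{\beta(0)}\ \text{ if }\tau(q)>0,\qquad w(m)=1\ \text{ if }\tau(q)\le0 .
\]

\subsection{Auxiliary statements}

The propositions are proved in Section \ref{sec:props} and the lemma in the Appendix.

\begin{proposition}\label{prop:oracle}
For $n\ge2$, $\ \cR_n^{(p)}[\widehat f_\bH,f]\lesssim\|\Phi\|_p+n^{-1/2}$.
\end{proposition}

\begin{proposition}\label{prop:noise}
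For $\eta\ge h$ in $\bH$,
\begin{equation}\label{eq:decay}
F_\eta\lesssim(V_h/V_\eta)^{1/4}F_h,\qquad G_\eta\lesssim(V_h/V_\eta)^{1/2}G_h .
\end{equation}
Moreover $U_h^*\le\Sigma_h+CG_h$ for a function $\Sigma_h$ with $\|\Sigma_h\|_2+\|\Sigma_h\|_\infty\lesssim F_h$.
\end{proposition}

\begin{proposition}\label{prop:bias}
1) Fix $\theta\in(0,1]$ and let $1/s_j=1-\theta+\theta/r_j$. For each $h\in\bH$ there are functions $b_1,\dots,b_d\ge0$ with $B_hf\le\sum_jb_j$ and $\|b_j\|_{s_j}\lesssim(L_jh_j^{\beta_j})^\theta$.

2) If $m>0$ and $h=h(w(m)m^{-1/q},m)$, then $\|B_hf\|_q\lesssim w(m)$.
\end{proposition}

\begin{lemma}\label{lem:par}
Let $q$ satisfy \eqref{eq:C1}. If $\tau(q)>0$, then $\tau(p_2)>0$. If $\tau(q)\le0$, then $p_2<q$.
\end{lemma}

Apply \eqref{eq:markov} to $\Phi\le B_hf+\Sigma_h+CG_h$, with or without splitting $B_hf$ as in Proposition \ref{prop:bias}. Use the $\bL_2$-norm of $\Sigma_h$ if $m\ge1$ and its $\bL_\infty$-norm if $m<1$. For all $h\in\bH$ and $m>0$ this gives
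\begin{align}
\Phi^\#(m)&\lesssim\frac1m\sum_{j=1}^d\big(m^{1-1/r_j}L_jh_j^{\beta_j}\big)^\theta+N_h(m),\label{eq:master1}\\
\Phi^\#(m)&\lesssim m^{-1/q}\|B_hf\|_q+N_h(m).\label{eq:master2}
\end{align}

\subsection{Proof of the bound \eqref{eq:goal}}

Let $\varphi=\delta_n^{1/(2+1/\beta(\alpha))}$, and define $v(m)$ by
\begin{equation}\label{eq:v}
v(m)^{2+1/\beta(\alpha)}m^{1/\omega(\alpha)}(1\vee m)=\delta_n,\qquad\text{that is,}\qquad
v(m)=\begin{cases}\varphi m^{-1/p_2},&m\le1,\\ \varphi m^{-1/p_1},&m\ge1.\end{cases}
\end{equation}
Write $h(m)=h(v(m),m)$ and set
\[
m_+=\varphi^{-1/(1-1/p_1)},\qquad
m_-=\begin{cases}\big(\varphi^{1/\beta(0)}/L(0)\big)^{1/\tau(p_2)},&\tau(q)>0,\\ \varphi^{1/(1/p_2-1/q)},&\tau(q)\le0.\end{cases}
\]
As $n\to\infty$ we have $m_+\to\infty$ and, by Lemma \ref{lem:par}, $m_-\to0$. Take $n$ so large that $n^{-1/2}\le\varphi\le1$, $m_-<1<m_+$, $w(m_-)\le1$ and $\max_j|\ln L_j|\le\ln n$. Then $|\ln m_\pm|\lesssim\ln n$, and the two endpoints satisfy
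\begin{equation}\label{eq:ends}
m_+v(m_+)=1,\qquad m_-^{1/q}v(m_-)=w(m_-).
\end{equation}

\step{1} \emph{The range $m_-\le m\le m_+$.} Write $v=v(m)$ and $h=h(m)$. We claim that
\begin{equation}\label{eq:side}
mv\le1\ \text{ on }[1,m_+];\qquad m^{1/q}v\le1\ \text{ and }\ V_h\lesssim m\ \text{ on }[m_-,1].
\end{equation}
By \eqref{eq:volumes} and \eqref{eq:v}, each claim compares two power functions of $m$, so it is enough to check the endpoints. At $m=1$ use $\varphi\le1$ and $L(0)\gtrsim1$. At $m_\pm$ use \eqref{eq:ends}. In particular, at $m_-$ the second ratio in \eqref{eq:volumes} equals $1$ if $\tau(q)>0$, and equals $m_-^{-\tau(q)}/L(0)\lesssim1$ otherwise.

Since $1\le r_j\le q$, \eqref{eq:side} gives $vm^{1/r_j}\le1$. Hence $h_j\lesssim1$, that is, $h_j\wedge1\asymp h_j$. Also $\lambda_h\lesssim\ln n$. By \eqref{eq:volumes} and \eqref{eq:v},
\[
F_h^2\lesssim\frac{\ln n}{n\prod_jh_j^{1+2\mu_j}}\asymp v^2(1\vee m).
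\]
Using $\mu_j\ge1/q$ and then \eqref{eq:side},
\[
G_h\le F_h^2\prod_j(h_j\wedge1)^{\mu_j}\lesssim v^2(1\vee m)(V_h\wedge1)^{1/q}\lesssim v .
\]
These two bounds and \eqref{eq:master1} with $\theta=1$ give
\begin{equation}\label{eq:middle}
N_{h(m)}(m)\lesssim v(m),\qquad\Phi^\#(m)\lesssim v(m),\qquad m\in[m_-,m_+].
\end{equation}

\step{2} \emph{The range $m<m_-$.} Take $h=h(m_-)$. Then $N_h(m)=N_h(m_-)\lesssim v(m_-)$. By \eqref{eq:ends} and the second part of Proposition \ref{prop:bias}, $\|B_hf\|_q\lesssim m_-^{1/q}v(m_-)$. So \eqref{eq:master2} gives $\Phi^\#(m)\lesssim v(m_-)(m_-/m)^{1/q}$. Since $q>p$,
\begin{equation}\label{eq:left}
\int_0^{m_-}\Phi^\#(m)^p\rd m\lesssim m_-v(m_-)^p .
\end{equation}

\step{3} \emph{The range $m>m_+$.} Put $t=m/m_+$ and take $h=e^kh(m_+)$, where $k$ is the integer with $t^2\le e^k<et^2$. By \eqref{eq:decay}, \eqref{eq:middle} and \eqref{eq:ends},
\[
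N_h(m)\lesssim t^{-1}N_{h(m_+)}(m_+)\lesssim\frac1m,\qquad
m^{1-1/r_j}L_jh_j^{\beta_j}\lesssim t^{1-1/r_j+2\beta_j}\le t^{1+2\ell}.
\]
Use \eqref{eq:master1} with $\theta=(1-1/p)/(2+4\ell)$. It gives $\Phi^\#(m)^p\lesssim m^{-p}t^{(p-1)/2}$. Since $p>1$,
\begin{equation}\label{eq:right}
\int_{m_+}^\infty\Phi^\#(m)^p\rd m\lesssim m_+^{1-p}\int_1^\infty t^{-(p+1)/2}\rd t\lesssim m_+v(m_+)^p .
\end{equation}
No logarithm for anisotropy appears, because $\theta$ does not depend on $n$.

\step{4} \emph{Integration.} Let $I(m)=mv(m)^p$. By \eqref{eq:middle}--\eqref{eq:right},
\[
\|\Phi\|_p^p\lesssim I(m_-)+\int_{m_-}^{m_+}I(m)\frac{\rd m}m+I(m_+).
\]
We have $I(m)=\varphi^pm^{1-p/p_2}$ for $m\le1$ and $I(m)=\varphi^pm^{1-p/p_1}$ for $m\ge1$. An exponent vanishes only if $p\in\{p_1,p_2\}$, and $\ln(m_+/m_-)\lesssim\ln n$. Hence $\|\Phi\|_p\lesssim\mb_n\max_{[m_-,m_+]}I^{1/p}$.

The maximum is attained at $m_+$ if $p<p_1$, at $1$ if $p_1\le p\le p_2$, and at $m_-$ if $p>p_2$. Its respective values are
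\[
\varphi^{(1-1/p)/(1-1/p_1)},\qquad\varphi,\qquad
\varphi m_-^{1/p-1/p_2}=\begin{cases}\Lambda_q\varphi^{\tau(p)/\tau(p_2)},&\tau(q)>0,\\ \varphi^{(1/p-1/q)/(1/p_2-1/q)},&\tau(q)\le0,\end{cases}
\]
where we used $1/p-1/p_2=\beta(0)(\tau(p)-\tau(p_2))$. By \eqref{eq:rho}, the maximum equals $\Lambda_q\delta_n^{\rho_q}$ in every zone. It is at least $I(1)^{1/p}=\varphi\ge n^{-1/2}$, so Proposition \ref{prop:oracle} gives \eqref{eq:goal}. \qed

\subsection{Proof of Theorem \ref{th:bounded}}

Conditions \eqref{eq:C1} and \eqref{eq:C2} hold with $q=\infty$ and $D=Q(1+\|g\|_1)$. Apply \eqref{eq:goal}. \qed

\subsection{Proof of Theorem \ref{th:unbounded}}

Every $q\ge p^*$ satisfies \eqref{eq:C1}. Let $D=Q\vee L_\infty$.

If $\tau(p^*)>0$, continuity gives $q\in[p^*,\infty]$ with $q>p$ and $\tau(q)>0$. Then \eqref{eq:C2} holds and $\rho_q=\rho_{p^*}$.

If $\tau(p^*)\le0$, take $q=p^*$. Lemma \ref{lem:par} gives $p_2<p^*$, so $p^*=p$ would be the excluded case. Hence $q=r_j>p$ for some $j$, and $\|f\|_q\le L_\infty$ by Definition \ref{def:nik}.

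In both cases \eqref{eq:goal} applies, and $\Lambda_q$ is bounded on $[L_0,L_\infty]^d$. \qed

\section{Proofs of Propositions \ref{prop:oracle}, \ref{prop:noise} and \ref{prop:bias}}\label{sec:props}

Note that $1+(t_j/h_j)^2\le(1+t_j^2)(h_j\wedge1)^{-2}$. By Assumptions \ref{ass:g} and \ref{ass:K1}, Fourier inversion and Plancherel's identity, $\|M_h\|_\infty\le A_h$ and $\|M_h\|_2^2\lesssim V_hA_h^2$. Since $\sigma_h^2(x)=\int M_h^2(z-x)\mpp(z)\rd z$ and $\mpp$ is a density bounded by $D$,
\begin{equation}\label{eq:sigma}
\|\sigma_h\|_2^2+\sup_x\sigma_h^2(x)\lesssim V_hA_h^2 .
\end{equation}
By \eqref{eq:model}, \eqref{eq:M} and Fubini's theorem, $\bE_f\widehat f_h=S_hf$.

We also need a deviation bound that is proportional to the second moment, so that it can be integrated over $\bR^d$. It is proved in the Appendix.

\begin{lemma}\label{lem:dev}
Let $Y_1,\dots,Y_n$ be i.i.d.\ with $|Y_i|\le A$. Put $\xi=n^{-1}\sum_iY_i-\bE Y_1$, $\sigma^2=\bE Y_1^2$ and $\widehat\sigma^2=n^{-1}\sum_iY_i^2$. For $t\ge4$ the event
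\[
E(t)=\Big\{|\xi|>\sigma\sqrt{2t/n}+At/n\Big\}\cup\Big\{|\widehat\sigma-\sigma|>\tfrac52A\sqrt{t/n}\Big\}
\]
has probability at most $n^2e^{-t}\sigma^2/A^2$.
\end{lemma}

\subsection{Proof of Proposition \ref{prop:oracle}}

\step{1} Fix $x$ and let $\xi_h=\widehat f_h-S_hf$. Let $E_h(t)$ be the event of Lemma \ref{lem:dev} for $Y_i=M_h(Z_i-x)$ and $A=A_h$; note that $\lambda_h\ge4$. Outside $E_h(\lambda_h)$,
\[
|\xi_h|\le U_h,\qquad|\widehat U_h-U_h|\le4\lambda_hA_h/n\le3(U_h\wedge\widehat U_h),
\]
and so $U_h/4\le\widehat U_h\le4U_h$. Put $\zeta=\sup_{h\in\bH}(|\xi_h|+\widehat U_h)\mathbf 1_{E_h(\lambda_h)}$. Then $|\xi_h|\le4\widehat U_h+\zeta$ and $\widehat U_h\le4U_h+\zeta$ for all $h\in\bH$. Therefore
\begin{equation}\label{eq:crit}
\widehat\cR_h\le B_hf+2\zeta,\qquad\widehat U_h^*\le4U_h^*+\zeta,\qquad|\widehat f_h-f|\le B_hf+U_h+\zeta .
\end{equation}
Next comes the usual Goldenshluger--Lepski comparison. By the definition of $\widehat\cR$,
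\[
|\widehat f_{\widehat h}-\widehat f_h|\le|\widehat f_{\widehat h}-\widehat f_{h\vee\widehat h}|+|\widehat f_{h\vee\widehat h}-\widehat f_h|
\le\big(\widehat\cR_h+8\widehat U^*_{\widehat h}\big)+\big(\widehat\cR_{\widehat h}+8\widehat U^*_h\big).
\]
Apply \eqref{eq:rule} and \eqref{eq:crit}, and take the infimum over $h$. This gives $|\widehat f_\bH-f|\lesssim\Phi+\zeta+n^{-1}e^{-|x|}$.

\step{2} It remains to show that $\bE_f\|\zeta\|_p^p\lesssim n^{-p/2}$. We always have $\widehat U_h\lesssim\lambda_hA_hn^{-1/2}$ and $|\xi_h|\le2A_h$. Outside $E_h(p\lambda_h)$ we also have $|\xi_h|\lesssim\lambda_hA_hn^{-1/2}$. Thus
\[
\zeta^p\lesssim\sum_{h\in\bH}A_h^p\Big[n^{-p/2}\lambda_h^p\mathbf 1_{E_h(\lambda_h)}+\mathbf 1_{E_h(p\lambda_h)}\Big].
\]
Lemma \ref{lem:dev} and \eqref{eq:sigma} give $\int\bP_f(E_h(t))\rd x\lesssim n^2V_he^{-t}$. Moreover $\lambda_h^pe^{-\lambda_h}\lesssim e^{-\lambda_h/2}$ and $e^{-p\lambda_h}\le n^{-3p}e^{-\lambda_h/2}$. With $y_h=\sum_j(1+\mu_j)|\ln h_j|$ we have $V_hA_h^p\lesssim e^{(p+1)y_h}$. Hence
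\[
\bE_f\|\zeta\|_p^p\lesssim n^{2-p/2}\sum_{h\in\bH}V_hA_h^pe^{-\lambda_h/2}
\lesssim n^{-1-p/2}\sum_{h\in\cH^d}e^{-(3p+12)y_h}\lesssim n^{-p/2}.
\]
The proposition follows. \qed

\subsection{Proof of Proposition \ref{prop:noise}}

For $\eta\ge h$ we have $V_\eta A_\eta\le V_hA_h$ and $\lambda_\eta\le\lambda_h+C\ln(V_\eta/V_h)\lesssim\lambda_h(V_\eta/V_h)^{1/2}$. This gives \eqref{eq:decay}. Put $\Sigma_h=\sum_{\eta\in\bH,\,\eta\ge h}\sigma_\eta\sqrt{2\lambda_\eta/n}$. Then $U_h^*\le\Sigma_h+CG_h$. By \eqref{eq:sigma}, both norms of $\Sigma_h$ are at most $C\sum_{\eta\ge h}F_\eta$. By \eqref{eq:decay}, this sum is at most $CF_h$ times a product of $d$ convergent geometric series. \qed

\subsection{Proof of Proposition \ref{prop:bias}}

For $t\ge0$ let $T_{j,t}\psi=\int\cK_\ell(u)\psi(\cdot+ut\mathbf e_j)\rd u$. These operators commute and are uniformly bounded on every $\bL_s$. Also $T_{j,0}$ is the identity and $S_h=\prod_jT_{j,h_j}$.

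Let $\cM$ be the composition of the $d$ one-dimensional Hardy--Littlewood maximal operators in the coordinate directions. Each of them is bounded on $\bL_s$ for $1<s\le\infty$ \citep[Chapter I]{Stein}, and hence so is $\cM$. Since $\cK_\ell$ is bounded and compactly supported, any product $P$ of operators $T_{i,t_i}$ with distinct $i$ satisfies $|P\psi|\lesssim\cM\psi$. In particular,
\begin{equation}\label{eq:Bq}
\|B_h\psi\|_q\lesssim\|\psi\|_q .
\end{equation}

\step{1} \emph{One direction.} We first check that $\|\Delta^\ell_{u,j}f\|_{r_j}\lesssim L_j|u|^{\beta_j}$. This is clear if $k_j\le\ell$. Otherwise $\beta_j<\ell$, and we use Marchaud's argument. The identity $\Delta_{2u,j}=(2+\Delta_{u,j})\Delta_{u,j}$ gives
\[
\|\Delta^k_{u,j}f\|_{r_j}\le2^{-k}\|\Delta^k_{2u,j}f\|_{r_j}+C\|\Delta^{k+1}_{u,j}f\|_{r_j}.
\]
Since $f\in\bL_{r_j}$, iterating this over $u,2u,4u,\dots$ lowers the order of the difference from $k+1$ to $k$ whenever $k>\beta_j$.

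By Assumption \ref{ass:K2}, $T_{j,t}f-f=(-1)^{\ell+1}\int\cK(u)\Delta^\ell_{ut,j}f\,\rd u$. So the $\bL_{r_j}$-norm of this function is $\lesssim L_jt^{\beta_j}$. Its $\bL_1$-norm is $\lesssim1$, because $\|f\|_1\le R$. H\"older's inequality and a geometric series give
\begin{equation}\label{eq:onedir}
\sum_{t\in\cH,\ t\le h_j}\|T_{j,t}f-f\|_{s_j}\lesssim\sum_{t\in\cH,\ t\le h_j}(L_jt^{\beta_j})^\theta\lesssim(L_jh_j^{\beta_j})^\theta .
\end{equation}

\step{2} \emph{First assertion.} Change one coordinate of the bandwidth at a time:
\[
S_{h\vee\eta}f-S_\eta f=\sum_{j:\ \eta_j<h_j}\ \prod_{i<j}T_{i,h_i\vee\eta_i}\prod_{i>j}T_{i,\eta_i}\,\big[(T_{j,h_j}f-f)-(T_{j,\eta_j}f-f)\big].
\]
In setting 1) we have $s_j>1$, and we take $b_j=C\sum_{t\in\cH,\,t\le h_j}\cM(T_{j,t}f-f)$.

In setting 2) the set $\bH$ is totally ordered, so $B_hf\le2\sum_{\eta\in\bH,\,\eta\le h}|S_\eta f-f|$. Expanding $S_\eta f-f$ in the same way, we take $b_j=2\sum_{t\in\cH,\,t\le h_j}|T_{1,t}\cdots T_{j-1,t}(T_{j,t}f-f)|$. In both settings \eqref{eq:onedir} gives the bound on $\|b_j\|_{s_j}$.

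\step{3} \emph{Second assertion.} If $\tau(q)\le0$, it follows from \eqref{eq:Bq} and \eqref{eq:C2}. If $\tau(q)>0$, it is a form of Nikol'skii's embedding, which we prove directly by telescoping.

For $k\ge0$ put $m_k=me^{-k}$ and $h^k=h(w(m_k)m_k^{-1/q},m_k)$, so that $h^0=h$. The numbers $w(m_k)$ decrease geometrically. By \eqref{eq:volumes} and the definition of $h^k$,
\[
V_{h^k}\asymp m_k,\qquad L_j(h^k_j)^{\beta_j}\le w(m_k)m_k^{1/r_j-1/q}.
\]
In particular $h^k\to0$, so $S_{h^k}f\to f$ in $\bL_1$.

Define $\overline S_\eta$ like $S_\eta$, with $|K|$ in place of $K$. Young's inequality gives $\|\overline S_\eta\psi\|_q\lesssim V_\eta^{1/q-1/r_j}\|\psi\|_{r_j}$. Together with the first assertion for $\theta=1$, this yields
\begin{equation}\label{eq:young}
\|\overline S_{h^k}B_{h^l}f\|_q\lesssim w(m_k),\qquad|k-l|\le1 .
\end{equation}
Since the operators commute,
\[
|S_{h^{k+1}}f-S_{h^k}f|=\big|S_{h^{k+1}}(f-S_{h^k}f)-S_{h^k}(f-S_{h^{k+1}}f)\big|
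\le\overline S_{h^{k+1}}B_{h^k}f+\overline S_{h^k}B_{h^{k+1}}f .
\]
Summing over $k$ and using \eqref{eq:young}, we get $\|f-S_hf\|_q\lesssim\sum_kw(m_k)\lesssim w(m)$. Finally, commutation also gives $B_h(S_hf)\le\overline S_hB_hf$, so
\[
B_hf\le\overline S_hB_hf+B_h(f-S_hf).
\]
By \eqref{eq:young} and \eqref{eq:Bq}, both terms have $\bL_q$-norm $\lesssim w(m)$. \qed

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:par}}

Since $\tau$ decreases, both claims follow if $p_2\ge q$ implies $\tau(p_2)>0$. When $p_2\ge q$, all the terms in the sum below are nonnegative, and \eqref{eq:C1} gives
\[
\Big(1+\frac2q\Big)\big(1-\tau(p_2)\big)\le\sum_{j=1}^d\frac{1+2\mu_j}{\beta_j}\Big(\frac1{r_j}-\frac1{p_2}\Big)=\frac2{p_2}\le\frac2q .
\]
Hence $1-\tau(p_2)<1$. \qed

\subsection{Proof of Lemma \ref{lem:dev}}

Assume $A=1$ and put $a=\sqrt{t/n}$. We use Bernstein's inequality in the following form \citep[Theorem 2.10]{BLM}. If $X_i$ are i.i.d.\ with $|X_i|\le1$ and $\bE X_i^2\le\sigma^2$, then $|n^{-1}\sum_iX_i-\bE X_1|\le\sqrt2a\sigma+a^2/3$ with probability at least $1-2e^{-t}$.

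Replace $Y_1$ by an independent copy, and let $\xi'$ and $\widehat\sigma'$ be the resulting statistics. Apply Bernstein's inequality to the new sample and to its squares. Outside an event $E'$ that is independent of $Y_1$ and has probability at most $4e^{-t}$,
\[
|\xi'|\le\sqrt2a\sigma+a^2/3,\qquad|\widehat\sigma'^2-\sigma^2|\le\sqrt2a\sigma+a^2/3 .
\]
The second bound forces $|\widehat\sigma'-\sigma|\le2a$, since otherwise its left side would be at least $2a\max(\sigma,2a)\ge\frac32a\sigma+a^2$. Moreover $|\xi-\xi'|\le2/n\le a^2/2$ and $|\widehat\sigma-\widehat\sigma'|\le n^{-1/2}\le a/2$. Hence $E(t)\subset E'$.

On $E(t)$ we have $\sigma+\widehat\sigma\ge|\xi|\vee|\widehat\sigma-\sigma|\ge4/n$, so $\sigma^2+\widehat\sigma^2\ge8/n^2$. The event $E(t)$ is symmetric in $Y_1,\dots,Y_n$. Therefore
\[
\frac8{n^2}\bP(E(t))\le\bE\big[(\sigma^2+\widehat\sigma^2)\mathbf 1_{E(t)}\big]=\bE\big[(\sigma^2+Y_1^2)\mathbf 1_{E(t)}\big]
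\le\bE\big[(\sigma^2+Y_1^2)\mathbf 1_{E'}\big]\le8\sigma^2e^{-t},
\]
which is the claim. \qed

\subsection{The endpoint $\beta_j=\ell$}\label{sec:endpoint}

This example is not used in the proofs. It shows that Theorem \ref{th:bounded} fails if $\beta_j=\ell$ is allowed together with $k_j>\ell$.

Take $d=1$, $\alpha=0$, $\ell=\beta_1=1$, $r_1=\infty$, $k_1=2$ and $p=6$. Let $\cK$ be smooth with $c_0=\int u\cK(u)\rd u\ne0$. Then $p_1=3$ and $p_2=\infty$, so the claimed rate is $\epsilon^{1/3}$, where $\epsilon=n^{-1}\ln n$. Let $\chi\ge0$ be smooth, even and compactly supported, equal to a positive constant on $[-4,4]$, with $\int\chi=1/2$. The functions
\[
f_J(x)=\chi(x)\Big(2+\sum_{k=1}^J2^{-k}\sin(2^kx)\Big),\qquad J\ge1,
\]
are uniformly bounded densities. The $k$th summand has second difference $\lesssim2^{-k}\wedge2^ku^2$, and these bounds sum to $O(|u|)$. So all $f_J$ lie in one class.

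Fix $f=f_J$ and $x\in[-\pi,\pi]$ with $\gamma=|f'(x)|>0$, and take $h_n\in\cH$ with $h_n\asymp(\epsilon/\gamma^2)^{1/3}$. The statements below hold with probability tending to one as $n\to\infty$, with constants independent of $J$ and $x$.

By Lemma \ref{lem:dev}, none of the events $E_h(\lambda_h)$ occurs, so $\zeta=0$ and $\widehat U_h\asymp U_h$. As $h\to0$ we have $S_hf(x)-f(x)\sim c_0f'(x)h$. By \eqref{eq:rule}, \eqref{eq:crit} at $h_n$, and Proposition \ref{prop:noise},
\[
\widehat\cR_{\widehat h}+8\widehat U^*_{\widehat h}\lesssim\gamma h_n\asymp\sqrt{\epsilon/h_n}.
\]
For any small fixed $\eta\in\cH$, the inequality $\widehat h\ge\eta$ would thus force $\widehat f_\eta(x)-\widehat f_{\eta/e}(x)=o(1)$, whereas $S_\eta f(x)\ne S_{\eta/e}f(x)$. Hence $\widehat h\to0$ in probability. For small $h$ we have $U_h\gtrsim\sqrt{\epsilon/h}$, so the last display also gives $\widehat h\ge ch_n$ for a constant $c>0$.

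Since $\sum_{h\ge ch_n}\bE_f\xi_h^2\lesssim(nh_n)^{-1}=o(h_n^2)$, the bias dominates at $\widehat h$. Thus $|\widehat f_\bH(x)-f(x)|\gtrsim\gamma h_n\asymp(\gamma\epsilon)^{1/3}$. By Fatou's lemma,
\[
\liminf_{n\to\infty}\epsilon^{-2}\,\bE_{f_J}\|\widehat f_\bH-f_J\|_6^6\gtrsim\int_{-\pi}^\pi f_J'(x)^2\rd x\asymp J .
\]
As $J$ is arbitrary, no finite constant $C$ works for this class.

\end{document}
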